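\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\tr}{\intercal}

\begin{document}

\begin{frontmatter}
\title{When Does Kernel-Based Extremum-Seeking Control Stop Measuring?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Kernel-based extremum-seeking control skips measurements whenever a step computed from stored data is certified to lower the cost. We ask whether the certificates can succeed forever, so that the controller never measures again and settles away from the optimum. The answer depends on whether some directional derivative is given, on the whole reproducing kernel Hilbert space, by an exact finite-difference formula. If there is no such formula and the norm bound is strict, every bounded run measures infinitely often and reaches the accuracy guaranteed by the standard update steps. Conversely, suppose that there is one, and that the kernel is smooth and can realize arbitrary gradients and Hessians. Then, for a suitable locally strongly convex cost and prior dataset, an open set of initial conditions leads to a non-stationary point without any measurement. The squared exponential kernel has no such formula, finite-rank kernels always have one, and we classify the dot-product kernels. Examples with quadratic costs and no prior data show that the existing stability theorem for the scheme needs an additional hypothesis. Finally, for kernels without a formula and a small gain, we bound the gradients along bounded runs even if the norm bound is wrong, provided that the fitted models stay strictly below it.
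\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Extremum-seeking control (ESC) tunes the inputs of a plant whose steady-state cost is unknown. In its sampled-data form \citep{Teel2001,Khong2013,Hazeleger2022}, every update rests on a few experiments, in each of which a dithered input is held until the transient has died out. Such experiments take time and may waste material, so it is attractive to skip as many as possible.

Kernel-based extremum-seeking control (KB-ESC) was introduced for this purpose by \citet{Weekers2023} for static maps and by \citet{Weekers2025} for dynamical systems. We study the latter version. It fits a model to the stored data in a reproducing kernel Hilbert space (RKHS) and proposes a gradient step on the model. Two convex programs, built on the error bounds of \citet{Scharnhorst2023}, test whether the step lowers every cost that is consistent with the data and with a norm bound. The plant is consulted only if a test fails.

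Nothing in the algorithm forces a test to fail. It is therefore natural to ask whether the controller can stop measuring for good before it has found the optimum. Related dangers are well known. Line-search methods guard against them with an angle condition \citep[Chapter~3]{Nocedal2006}, and derivative-free trust-region methods improve their model when its gradient is small \citep{Conn2009}. Adaptive controllers can lock onto a wrong model \citep{Borkar1979}. KB-ESC has no explicit safeguard. Convergence analyses of local Bayesian optimization \citep{Wu2023,vonRohr2026} do not settle the matter, because the methods analyzed there sample before every step. \citet{Nguyen2022} do chain steps without sampling, until a probability of descent drops below a threshold. We know of no result that says when a chain of certified steps must end.

The main contribution of this paper is a condition on the kernel that decides the question. Call a kernel \emph{formula-free} if no directional derivative at a point equals, on the whole RKHS, a finite linear combination of function values. For such kernels and a strict norm bound, every bounded run of KB-ESC keeps measuring and converges in the practical sense. For smooth kernels that can realize every gradient and Hessian, the condition is also necessary for this guarantee, if arbitrary valid prior data are allowed (Theorem~\ref{thm:main}). We also determine which of the usual kernels are formula-free. Universality turns out not to be enough.

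These results correct the stability theorem in \citet[Section~4]{Weekers2025}, which places no such restriction on the kernel. We give a linear plant with a quadratic cost that meets all hypotheses of that theorem. On this plant, KB-ESC makes six measurements and converges to a point that can be arbitrarily far from the minimizer, however long the waiting time is. Every scalar polynomial kernel of degree at least two can fail as well. On the positive side, our stability result covers the squared exponential kernel used in the simulations of that paper. The original theorem does not, since it assumes a radially unbounded cost, while this kernel has only bounded functions in its RKHS.

Section~\ref{sec:problem} describes the algorithm and the problem. Section~\ref{sec:formulas} introduces exact difference formulas, and Section~\ref{sec:stability} contains the stability analysis. The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. Our notation is as follows.
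\begin{itemize}
\item $|\cdot|$ is the Euclidean norm or the induced matrix norm. $\mathcal K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$.
\item A kernel $\kappa$ on $\R^n$ is always symmetric, positive semi-definite and $C^2$. Its RKHS is $\Hs$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We put $\kappa_x:=\kappa(\cdot,x)$ and, for compact $S$, $B_S:=\max_{x\in S}\|\kappa_x\|$.
\item If $\kappa$ is $C^{2j}$, then $\Hs\subset C^j$, and each partial derivative of order at most $j$ at a point is a bounded functional whose representer depends continuously on the point \citep[Section~4.3]{Steinwart2008}. The representer of $g\mapsto u^\tr\nabla g(p)$ is $\kappa'_{p,u}$.
\item For finite $\Omega\subset\R^n$, $\Vs_\Omega:=\operatorname{span}\{\kappa_x:x\in\Omega\}$. Its orthogonal complement consists of the functions in $\Hs$ that vanish on $\Omega$.
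\end{itemize}

\section{Problem formulation}
\label{sec:problem}

We first recall the algorithm of \citet{Weekers2025}, and then state our assumptions and the question.

\subsection{The kernel-based extremum-seeking algorithm}

Let $f:\R^n\to\R$ be the steady-state cost of the plant. A measurement holds an input $x$ for a waiting time $T$ and returns an approximation $y$ of $f(x)$. At update $k$, the controller has a state $\theta_k$ and a finite list $\Ds_k$ of pairs $(x,y)$. The list $\Ds_0$ may be empty or may contain prior data. Given an error bound $\bar\delta\ge0$ and a norm bound $\Gamma>0$, define
\begin{align*}
\Ts_k&:=\{g\in\Hs:|g(x)-y|\le\bar\delta\ \ \forall(x,y)\in\Ds_k\},\\
\Fs_k&:=\{g\in\Ts_k:\|g\|\le\Gamma\}.
\end{align*}
The model $m_k$ is the element of least norm in $\Ts_k$. It lies in $\Vs_\Omega$, where $\Omega$ is the set of inputs in $\Ds_k$. An element $m\in\Ts_k$ equals $m_k$ if and only if
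\begin{equation}
\langle m,g-m\rangle\ge0\quad\text{for all }g\in\Ts_k.\label{eq:projection}
\end{equation}

Fix $c\in(0,1)$. For a gain $\mu$, write $\theta=\theta_k$, $v=\nabla m_k(\theta)$ and $\theta^+=\theta-\mu v$. The descent test and the Armijo test are
\begin{align}
\min_{g\in\Fs_k}\ &\nabla g(\theta)^\tr v>0,\label{eq:descent}\\
\max_{g\in\Fs_k}\ &\big[g(\theta^+)-g(\theta)+c\mu\nabla g(\theta)^\tr v\big]\le0.\label{eq:armijo}
\end{align}
The left-hand sides are the values of the two second-order cone programs in \citet[Section~3.3 and Appendix~A]{Weekers2025}. Backtracking tries a fixed finite decreasing list of gains, from $\bar\mu$ down to some $\mu_{\min}>0$.

If $\Ds_k$ is nonempty and both tests hold for some trial gain, the first such gain is used, and $\theta_{k+1}=\theta^+$, $\Ds_{k+1}=\Ds_k$. This is a \emph{kernel-based step}. It strictly decreases every $g\in\Fs_k$. Otherwise the controller takes a \emph{standard step}: it measures at dithered inputs, updates $\theta_k$ with a conventional optimizer, and stores the new data. An example is the central-difference step
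\begin{equation}
\theta_{k+1}=\theta_k-\widetilde\mu\,G_k,\qquad (G_k)_i=\frac{y_i^+-y_i^-}{2c_v},\label{eq:central}
\end{equation}
where $y_i^\pm$ is measured at $\theta_k\pm c_ve_i$ and $e_i$ is the $i$-th unit vector. A \emph{run} is an infinite sequence of updates. It \emph{stalls} if it contains only finitely many standard steps.

\subsection{Assumptions and problem statement}

\begin{assum}\label{as:valid}
The cost satisfies $f\in\Hs$ and $\|f\|<\Gamma$, and $|f(x)-y|\le\bar\delta$ for every stored pair $(x,y)$.
\end{assum}

\begin{assum}\label{as:standard}
The iterates lie in a compact set $S$. There are $\rho\in\mathcal K_\infty$ and $\delta>0$ such that $V:=f-\min_Sf$ satisfies
\begin{equation}
V(\theta_{k+1})\le V(\theta_k)-\rho(V(\theta_k))+\delta\label{eq:standard}
\end{equation}
at every standard step of the run.
\end{assum}

Assumption~\ref{as:valid} gives $f\in\Fs_k$, so the certificates are correct. Assumption~\ref{as:standard} summarizes what the plant and the optimizer provide when the waiting time is long; it is verified in the proof of Corollary~\ref{cor:stability}. Put
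\[
r(\delta):=\rho^{-1}(2\delta)+\delta .
\]
Distinguishing whether $\rho(V(\theta_k))\ge2\delta$ shows that \eqref{eq:standard} implies
\begin{equation}
V(\theta_{k+1})\le\max\{V(\theta_k)-\delta,\ r(\delta)\}.\label{eq:max}
\end{equation}
Thus standard steps alone reach the accuracy $r(\delta)$. Our problem is to find the kernels for which KB-ESC retains this guarantee.

\section{Exact difference formulas}
\label{sec:formulas}

This section introduces the relevant property of the kernel, relates it to the two tests, and decides it for several families of kernels.

\subsection{Why a chain of certified steps ends}

\begin{defn}
Let $p\in\R^n$ and $|u|=1$. An \emph{exact difference formula} at $(p,u)$ consists of nodes $x_1,\dots,x_N$ and real weights $a_1,\dots,a_N$, with $N\ge0$, such that
\begin{equation}
u^\tr\nabla g(p)=\sum_{i=1}^Na_ig(x_i)\quad\text{for all }g\in\Hs.\label{eq:formula}
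\end{equation}
The kernel is \emph{formula-free} if it has no such formula at any $(p,u)$.
\end{defn}

For finite $\Omega$ and compact $S$, let
\[
D(\Omega,S):=\min_{p\in S,\ |u|=1}\operatorname{dist}(\kappa'_{p,u},\Vs_\Omega).
\]
The minimum is attained by continuity, so it is positive if $\kappa$ is formula-free.

\begin{lem}\label{lem:expiry}
Let $\kappa$ be formula-free. Consider a dataset with input set $\Omega$ whose model $m$ satisfies $\|m\|<\Gamma$. The number of consecutive kernel-based steps that use this dataset and stay in a compact set $S$ is at most
\begin{equation}
\frac{2\Gamma B_S}{c\,\mu_{\min}(\Gamma^2-\|m\|^2)\,D(\Omega,S)^2}.\label{eq:silence}
\end{equation}
\end{lem}
\begin{pf}
Suppose that a kernel-based step starts at $\theta\in S$. Then $v=\nabla m(\theta)\ne0$, and we put $u=v/|v|$. Let $e$ be the normalized component of $\kappa'_{\theta,u}$ orthogonal to $\Vs_\Omega$, and let $\beta=(\Gamma^2-\|m\|^2)^{1/2}$. The function $m-\beta e$, which is the extremal function of \citet{Golomb1959}, agrees with $m$ on $\Omega$ and has norm $\Gamma$. Inserting it in \eqref{eq:descent} gives
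\[
|v|>\beta\,u^\tr\nabla e(\theta)\ge\beta D(\Omega,S).
\]
Inserting $g=m$ in \eqref{eq:armijo} now shows that the step lowers $m$ by at least $c\mu_{\min}\beta^2D(\Omega,S)^2$. Since $|m|\le\Gamma B_S$ on $S$, the bound follows. \hfill$\square$
\end{pf}

For a formula-free kernel, the descent test thus contains a hidden threshold on the model gradient. An exact formula can remove this threshold at one point and in one direction. We will see that this suffices for a stall.

\begin{rem}
The lemma relies on the choice of $\nabla m_k$ as search direction. A less conservative choice is the least-norm vector $v(\theta)$ of the convex set $\{\nabla g(\theta):g\in\Fs_k\}$, as in multicriteria descent \citep{Fliege2000}. It satisfies $\nabla g^\tr v\ge|v|^2$ for all $g\in\Fs_k$. Suppose that all these gradients are $L$-Lipschitz on $\R^n$, as they are for the squared exponential kernel, and that $\bar\mu\le(1-c)/L$. If $v(\theta)\ne0$, both tests hold, and $|v(\theta^+)|\ge(1-\bar\mu L)|v(\theta)|>0$. After its first kernel-based step, this variant never measures again.
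\end{rem}

\subsection{Which kernels are formula-free}

\begin{prop}\label{prop:kernels}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item A translation-invariant kernel is formula-free if the support of its spectral measure has nonempty interior. This includes the squared exponential kernel and the Mat\'ern kernels with smoothness $\nu>1$. For $n\ge2$, every nonconstant kernel that depends only on $|\theta-\theta'|$ is formula-free.
\item Let $\varphi(t)=\sum_{j\ge0}\varphi_jt^j$ be entire, with all $\varphi_j\ge0$. The kernel $\varphi(\theta^\tr\theta')$ is formula-free if and only if $\varphi_1>0$ and $\varphi_j>0$ for infinitely many odd $j$.
\item A kernel is not formula-free if $\Hs$ is finite-dimensional, or if all functions in $\Hs$ are symmetric about a common hyperplane.
\item The sum of a formula-free kernel and any kernel is formula-free.
\end{enumerate}
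\end{prop}
\begin{pf}
See Appendix~\ref{app:kernels}. \hfill$\square$
\end{pf}

Independence statements like (i) are classical in Hermite interpolation \citep[Chapter~16]{Wendland2005}; see also \citet{Sun1994}. Statement (ii) is an analogue of the criterion of \citet{Pinkus2004} for strict positive definiteness, which also requires infinitely many even coefficients.

\section{Stability analysis}
\label{sec:stability}

We say that $\Hs$ is \emph{rich at $p$} if $g\mapsto(\nabla g(p),\nabla^2g(p))$ maps $\Hs$ onto the set of all pairs of a vector and a symmetric matrix. For example, a space that contains the quadratic polynomials is rich at every point. The next result is a converse to Lemma~\ref{lem:expiry}.

\begin{thm}\label{thm:trap}
Let $\kappa$ be $C^6$ and have an exact difference formula at $(p,u)$, and let $\Hs$ be rich at $p$. Take any $f_0\in\Hs$ with
\[
\nabla f_0(p)=0,\qquad\nabla^2f_0(p)=\bar\mu^{-1}(I-c\,uu^\tr).
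\]
For all $\Gamma>\|f_0\|$, $\bar\delta>0$ and $\varepsilon>0$, there are a cost $f$, a dataset $\Ds_0$ and a nonempty open set $U$ within distance $\varepsilon$ of $p$ such that:
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{as:valid} holds, $\|f-f_0\|<\varepsilon$, and $\nabla f(p)\ne0$;
\item every run that starts in $U$ stays in $U$, takes no standard step, and converges to $p$.
\end{enumerate}
\end{thm}
\begin{pf}
See Appendix~\ref{app:trap}. \hfill$\square$
\end{pf}

Let $S$ be any closed ball centered at $p$ on which $\nabla^2f_0$ is positive definite. For small $\varepsilon$, the cost $f$ is strongly convex on $S$ and has an interior minimizer. If $\Hs$ contains the quadratics, $S$ can be arbitrarily large. The dataset is chosen adversarially, with errors of size $\bar\delta$. Section~\ref{sec:examples} gives stalls that need neither prior data nor special errors.

Combining the two directions yields our main result.

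\begin{thm}\label{thm:main}
Fix $c$ and the trial gains. Consider the following statements, where the cost, the bounds $\Gamma$ and $\bar\delta$, the prior data and the standard optimizer are arbitrary.
\begin{enumerate}[label=(\alph*)]
\item The kernel is formula-free.
\item No run that satisfies Assumptions~\ref{as:valid} and \ref{as:standard} stalls.
\item Every run that satisfies Assumptions~\ref{as:valid} and \ref{as:standard} has $V(\theta_k)\le r(\delta)$ for all large $k$.
\end{enumerate}
Then (a)$\,\Rightarrow\,$(b)$\,\Rightarrow\,$(c). If $\kappa$ is $C^6$ and $\Hs$ is rich at every point, the three statements are equivalent.
\end{thm}
\begin{pf}
Since $\|m_k\|\le\|f\|<\Gamma$, Lemma~\ref{lem:expiry} shows that (a) implies (b). Kernel-based steps lower $V$. By \eqref{eq:max}, we therefore have $V\le r(\delta)$ forever once $\lceil V(\theta_0)/\delta\rceil$ standard steps have been taken. Hence (b) implies (c).

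If (a) fails, take a run from Theorem~\ref{thm:trap} inside a ball $S$ as above. It has no standard step, so it satisfies Assumption~\ref{as:standard} for every $\rho$ and $\delta$. Since $p$ is an interior point of $S$ and $\nabla f(p)\ne0$, we have $V(\theta_k)\to V(p)>0$. Thus (c) fails for small $\delta$. \hfill$\square$
\end{pf}

For instance, a dot-product kernel with $\varphi_0,\varphi_1,\varphi_2>0$ has property (c) exactly when infinitely many odd coefficients are positive. So $\varphi(t)=e^t$ has the property, while $\varphi(t)=t+\cosh t$ does not.

\begin{rem}
Universality, that is, uniform density of $\Hs$ in the continuous functions on each compact set \citep{Micchelli2006}, does not imply (c). Let $\kappa$ be the squared exponential kernel and $\psi=\kappa'_{p,u}-\kappa_x$ for some $x$. The kernel $\kappa(\theta,\theta')-\psi(\theta)\psi(\theta')/\|\psi\|^2$ has RKHS $\psi^\perp$, on which $u^\tr\nabla g(p)=g(x)$. The spectral density of $\kappa$ is positive everywhere. Hence a compactly supported distribution that annihilates $\psi^\perp$ is a multiple of $g\mapsto u^\tr\nabla g(p)-g(x)$. No nonzero multiple is a measure, or a combination of first and second derivatives at one point. The modified kernel is therefore universal and rich at every point, and Theorem~\ref{thm:main} shows that it violates (c).
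\end{rem}

We now return to the closed loop with a dynamical plant.

\begin{cor}\label{cor:stability}
Let $\kappa$ be formula-free, $f\in\Hs$, $\|f\|\le\Gamma$ and $\bar\delta>0$, and let the errors in $\Ds_0$ be at most $\bar\delta$. Suppose that $f$ attains its minimum and has no critical points other than its minimizers, and put $V=f-\min f$. Let $\rho\in\mathcal K_\infty$, $\delta>\delta_0\ge0$ and $R\ge\max\{V(\theta_0),r(\delta)\}$. Assume that:
\begin{enumerate}[label=(\roman*)]
\item $S=\{V\le R\}$ is compact, and the dither is bounded on $S$;
\item standard steps from $S$ with exact measurements satisfy \eqref{eq:standard} with $\delta_0$ in place of $\delta$, and a step with errors at most $\epsilon$ ends within $O(\epsilon)$ of an exact step as $\epsilon\to0$, uniformly on $S$;
\item for input sequences in any fixed compact set, the measurement errors tend to zero uniformly as $T\to\infty$.
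\end{enumerate}
Then $\limsup_kV(\theta_k)\le r(\delta)$ for all sufficiently large $T$.
\end{cor}
\begin{pf}
The function $V$ is uniformly continuous near $S$. For large $T$, it follows that, as long as the iterates lie in $S$, all errors are at most $\bar\delta$ and standard steps satisfy \eqref{eq:standard}. By \eqref{eq:max} and induction, the iterates never leave $S$. If the run does not stall, we conclude as in Theorem~\ref{thm:main}.

If it stalls, Lemma~\ref{lem:expiry} shows that the final model has norm $\Gamma$. It then equals $f$, by uniqueness of the least-norm element. Now \eqref{eq:armijo} gives $\sum_k|\nabla f(\theta_k)|^2<\infty$, so $V(\theta_k)\to0$. \hfill$\square$
\end{pf}

\begin{rem}
The assumptions of \citet[Section~2]{Weekers2025} contain (i) and (ii), and they imply (iii). Indeed, let $\Delta_i$ be the distance of the plant state to the current attractor at the $i$-th sample. Those assumptions bound the error by a multiple of $\Delta_i$. They also give $\Delta_i\le\epsilon_1(\Delta_{i-1}+C)+\epsilon_2$, where $C$ depends on the input set and $\epsilon_1,\epsilon_2$ are arbitrarily small for large $T$.

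Any other kernel can be repaired by adding an arbitrarily small positive multiple of the squared exponential kernel. The sum is formula-free, and the norm of $f$ does not increase \citep{Aronszajn1950}. Forcing a standard step at fixed intervals is another remedy.
\end{rem}

A valid bound $\Gamma$ is hard to obtain in practice \citep[see][]{Wenzel2026}. Lemma~\ref{lem:expiry} does not need one. It only uses $\|m_k\|<\Gamma$, which can be checked online. This leads to a guarantee in the spirit of unfalsified control \citep{Safonov1997}.

\begin{prop}\label{prop:wrong}
Let $\kappa$ be $C^4$ and formula-free. Let $f$ be any $C^2$ cost, not necessarily in $\Hs$, measured with errors at most $\bar\delta$. Consider a run with standard steps \eqref{eq:central} that stays in a compact convex set $S$, and along which $m_k$ exists and $\|m_k\|<\Gamma$. Let $L$ be a Lipschitz constant, on the $c_v$-neighborhood of $S$, for $\nabla f$ and for all $\nabla g$ with $\|g\|\le\Gamma$. If $\widetilde\mu\le1/L$, the run does not stall, and the starting points $z_1,z_2,\dots$ of its standard steps satisfy, for every $N\ge1$,
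\[
\frac1N\sum_{j=1}^N|\nabla f(z_j)|^2\le\frac{8\Gamma B_S}{\widetilde\mu N}+10\zeta^2,
\]
where $\zeta:=\sqrt n\,(Lc_v/2+\bar\delta/c_v)$.
\end{prop}
\begin{pf}
Lemma~\ref{lem:expiry} excludes a stall. Let $g$ be the model just after the $N$-th standard step. It belongs to all earlier sets $\Fs_k$, so all earlier kernel-based steps lower $g$. For $j\le N$, the estimate $G$ in \eqref{eq:central} at $z_j$ is within $\zeta$ of both $\nabla f(z_j)$ and $\nabla g(z_j)$. As $\widetilde\mu L\le1$,
\begin{align*}
g(z_j-\widetilde\mu G)-g(z_j)&\le-\widetilde\mu\,G^\tr\nabla g(z_j)+\tfrac{\widetilde\mu}2|G|^2\\
&\le\tfrac{\widetilde\mu}2\big(\zeta^2-|\nabla g(z_j)|^2\big).
\end{align*}
Summation gives $\sum_j|\nabla g(z_j)|^2\le4\Gamma B_S/\widetilde\mu+N\zeta^2$. Finally, $|\nabla f(z_j)|^2\le2|\nabla g(z_j)|^2+8\zeta^2$. \hfill$\square$
\end{pf}

\section{Stalls from an empty dataset}
\label{sec:examples}

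In this section, $\Ds_0$ is empty, the standard step is \eqref{eq:central}, and the plant is
\[
\dot\xi=-\xi+\theta,\qquad y=f(\xi),
\]
with $f$ a strongly convex quadratic. Central differences are exact for such a cost. With the gains below, an error-free standard step contracts $f-\min f$ by a fixed factor on all of $\R^n$. The plant and optimizer assumptions of \citet[Section~2]{Weekers2025} therefore hold, with their constant $\delta$ equal to zero. Their stability theorem would then give arbitrary accuracy for a sufficiently long waiting time.

\subsection{A kernel that encodes a symmetry}

Write $\theta=(s,w)\in\R\times\R^2$ and let $\gamma\in(0,1)$. Consider
\begin{align}
\kappa(\theta,\theta')&=(1+w^\tr w')^2+s^2s'^2,\label{eq:symkernel}\\
f(\theta)&=\tfrac14s^2+\tfrac12|w|^2-\gamma w_1w_2-w_1-w_2.\label{eq:symcost}
\end{align}
The kernel is the quadratic kernel averaged over the reflection $s\mapsto-s$. It expresses the correct prior knowledge that $f$ is quadratic and even in $s$. The minimizer is $\theta^*=(0,1,1)/(1-\gamma)$.

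\begin{thm}\label{thm:symmetric}
Consider \eqref{eq:symkernel}--\eqref{eq:symcost} with $\widetilde\mu=\bar\mu=1$ and $c\le1/2$. For all $c_v>0$ and $\Gamma\ge\|f\|$, there are $\bar\delta_0>0$ and a neighborhood $U$ of $(2,0,0)$ with the following property. If $\theta_0\in U$, $0\le\bar\delta\le\bar\delta_0$, and the measurement errors are at most $\bar\delta$, then the run makes exactly six measurements. It converges to a point at distance at least $\gamma/(1-\gamma)$ from $\theta^*$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:symmetric}. \hfill$\square$
\end{pf}

The six measurements reveal how $f$ depends on $s$, but leave $\gamma$ undetermined. The variable $w$ then approaches the wrong model minimizer so quickly that the certain gain from reducing $s$ always outweighs the possible loss from moving $w$. Every step lowers the true cost. Yet the final error is unbounded as $\gamma\to1$, and it persists as $T\to\infty$ and $\bar\delta\to0$.

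\begin{rem}
The gap in the original proof is the following. In \citet[Appendix~B]{Weekers2025}, a lower bound on the decrease in terms of $f-\min f$ is derived from the validity of \eqref{eq:descent} at every non-optimal input. Appendix~C of that paper applies the bound when \eqref{eq:descent} is known only at the current iterate. The reduction of the tests to cone programs is not affected.
\end{rem}

\subsection{Polynomial kernels}

No symmetry is needed for a stall, and one input is enough.

\begin{thm}\label{thm:polynomial}
Let $n=1$, $d\ge2$, $\kappa(\theta,\theta')=(1+\theta\theta')^d$ and $\theta_0=-1$. Let $f(\theta)=\theta^2/2-M$ with $M\ge2^{2d+4}$. Put $\Lambda=1+d^22^{2d+1}$, and suppose that
\[
\bar\mu\le(1-c)/\Lambda,\qquad\Gamma>\|f\|+2^{d/2}\mu_{\min}^{-d}.
\]
There is $K>0$, depending only on $d$, such that the following holds for all sufficiently small $h>0$. Let $\widetilde\mu=h$, $c_v=h/4$ and $0<\bar\delta\le Kh^d$, and let the measurement errors be at most $\bar\delta/2$. Then the run makes at most $d+2$ measurements and converges to a point $p<0$. If $\bar\delta=Kh^d$, then $p<-1/2$.
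\end{thm}
\begin{pf}
See Appendix~\ref{app:polynomial}. \hfill$\square$
\end{pf}

With the same tuning, standard steps satisfy $|\theta_{k+1}|\le(1-h)|\theta_k|+2\bar\delta$. On their own, they thus have limiting error at most $2Kh^{d-1}$. The stall arises because, at this offset $M$, the least-norm model is the most pessimistic consistent cost. Both tests then reduce to tests on the model itself, which cannot reveal its error.

\section{Conclusion}
\label{sec:conclusion}

Correct descent certificates do not by themselves make KB-ESC converge, because the controller measures only when a certificate fails. For a formula-free kernel and a strict norm bound, such failures recur along every bounded run. Among smooth kernels whose RKHS is rich at every point, this condition is also necessary for a guarantee that covers all valid prior data. It holds for the squared exponential kernel, and it is lost when a mirror symmetry is imposed or the kernel is replaced by one of finite rank.

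Two questions remain open. We have not characterized all kernels that can stall from an empty dataset. Also, the bound \eqref{eq:silence} depends on the stored inputs, and it would be useful to know when it can be made uniform along a run.

\appendix

\section{Proof of Proposition~\ref{prop:kernels}}
\label{app:kernels}

Formula \eqref{eq:formula} is equivalent to $\kappa'_{p,u}=\sum_ia_i\kappa_{x_i}$.

\underline{Part (i):} By Bochner's theorem, the squared norm of the difference of these two functions is the integral of
\[
\Big|\mathrm i\,u^\tr\omega-\sum_ia_ie^{\mathrm i\omega^\tr(x_i-p)}\Big|^2
\]
against the spectral measure. A formula therefore gives
\begin{equation}
\mathrm i\,u^\tr\omega=\sum_ia_ie^{\mathrm i\omega^\tr(x_i-p)}\label{eq:spectral}
\end{equation}
on the support of this measure. If the support has interior, \eqref{eq:spectral} holds on $\R^n$ by analyticity. This is impossible, as only the right-hand side is bounded.

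For a nonconstant radial kernel with $n\ge2$, the support contains a circle $\omega=R(u\cos t+u'\sin t)$, where $R>0$ and $u'$ is a unit vector orthogonal to $u$. On this circle, \eqref{eq:spectral} becomes
\[
\mathrm iR\cos t=\sum_ia_i\exp\big(\mathrm i(\alpha_i\cos t+\beta_i\sin t)\big).
\]
After merging terms, the real pairs $(\alpha_i,\beta_i)$ are distinct and all $a_i\ne0$. The left-hand side is not constant, so some pair is nonzero. Choose $\tau\in\R$ such that the numbers $\alpha_i\sin\tau-\beta_i\cos\tau$ have a unique and positive maximum. The identity extends to complex $t=\tau+\mathrm i\sigma$, where the $i$-th term has modulus
\[
|a_i|\exp\big((\alpha_i\sin\tau-\beta_i\cos\tau)\sinh\sigma\big).
\]
As $\sigma\to\infty$, one term dominates and grows doubly exponentially. The left-hand side is $O(e^\sigma)$, a contradiction.

\underline{Part (ii):} Evaluate the representers at $z\in\R^n$ and compare homogeneous parts. A formula holds if and only if
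\begin{equation}
j\,(u^\tr z)(p^\tr z)^{j-1}=\sum_ia_i(x_i^\tr z)^j\label{eq:homogeneous}
\end{equation}
for all $z$ and all $j$ with $\varphi_j>0$. For $j=0$, the left-hand side is read as zero.

If $\varphi_1=0$, the empty formula works at $p=0$. If $\varphi_j=0$ for all odd $j>2N$, take $p=0$ and the nodes $\pm u,\dots,\pm Nu$. Use the antisymmetric weights of the central-difference rule that is exact for polynomials of degree at most $2N$. Then \eqref{eq:homogeneous} holds for odd $j<2N$, and both sides vanish for even $j$.

Conversely, suppose that $\varphi_1>0$, that infinitely many odd coefficients are positive, and that a formula exists. For odd $j$, we may drop zero nodes and merge nodes that agree up to sign, keeping only nonzero merged weights. Choose $z$ such that $u^\tr z\ne0$, the numbers $|x_i^\tr z|$ are distinct and nonzero, and $p^\tr z\ne0$ if $p\ne0$. As $j\to\infty$, the nonzero terms in \eqref{eq:homogeneous} have pairwise different orders of growth, so the largest cannot cancel. Hence $p=0$ and no merged node remains. The case $j=1$ now gives $u^\tr z=0$, a contradiction.

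\underline{Parts (iii) and (iv):} If $\Hs$ is finite-dimensional, finitely many sections $\kappa_x$ span it, and so they span $\kappa'_{p,u}$. Under a mirror symmetry, the normal derivative vanishes on the mirror, which is a formula with $N=0$. Finally, the RKHS of a sum contains that of each summand \citep{Aronszajn1950}, so a formula for the sum is a formula for both summands.

\section{Proof of Theorem~\ref{thm:trap}}
\label{app:trap}

We first give conditions under which a cusp at $p$ traps the iterates, and then construct data that meet them. By translation, assume that $p=0$. Multiplying the cost, the outputs, $\Gamma$ and $\bar\delta$ by $\bar\mu$, and dividing the gains by $\bar\mu$, leaves the kernel-based steps unchanged. So assume also that $\bar\mu=1$.

Put $A=I-c\,uu^\tr$, $\lambda=1-c$ and $Jg=(\nabla g(0),\nabla^2g(0))$, and measure pairs by the larger of the two norms. Let $B\ge1$ be a Lipschitz constant of $\nabla^2g$ on the unit ball for all $\|g\|\le\Gamma$.

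\underline{Step 1:} We claim that there is $\eta>0$, depending only on $B$ and $c$, such that conclusion (ii) holds whenever the model $m$ and all $g\in\Fs_0$ satisfy
\begin{equation}
Jm=(0,A),\quad|Jg-Jm|\le\eta,\quad u^\tr\nabla g(0)\ge0.\label{eq:trapconditions}
\end{equation}
Let $C=4B/c^2$ and, for small $s_0>0$,
\[
U=\{su+w:0<s<s_0,\ w\perp u,\ |w|<Cs^2\}.
\]
Constants in $O(\cdot)$ will depend only on $B$ and $c$. For $\theta=su+w\in U$ we have $|\theta|^2\le2s^2$. Hence $v=\nabla m(\theta)=A\theta+e$ with $|e|\le Bs^2$, and
\[
v=\lambda su+w+e,\qquad\theta^+=\theta-v=csu-e.
\]
For small $s_0$, the components of $\theta^+$ satisfy $cs/2<s^+<(1+c)s/2$ and $|w^+|\le Bs^2<C(s^+)^2$. Thus the map $\theta\mapsto\theta^+$ preserves $U$, and its orbits converge to zero.

It remains to check the tests. Let $g\in\Fs_0$ and $\beta=\nabla g(0)^\tr v$. By \eqref{eq:trapconditions},
\[
\beta\ge-\eta(C+B)s^2.
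\]
For $|z|\le2s$ we have $\nabla g(z)=\nabla g(0)+Az+O((\eta+s)s)$. For $t\in[0,1]$, this gives
\[
\nabla g(\theta-tv)^\tr v=\beta+\lambda^2(1-t\lambda)s^2+O((\eta+s)s^2).
\]
Taking $t=0$ gives $\nabla g(\theta)^\tr v\ge\lambda^2s^2/2$ when $\eta$ and $s_0$ are small, which proves \eqref{eq:descent}. Integrating over $t$ gives
\begin{align*}
g(\theta^+)&-g(\theta)+c\nabla g(\theta)^\tr v\\
&=-\lambda\beta-\tfrac12\lambda^3s^2+O((\eta+s)s^2).
\end{align*}
This is negative for small $\eta$ and $s_0$, uniformly in $g$. Hence the first trial gain is always accepted, which proves the claim. The same $\eta$ works for $-u$, since $A$ is unchanged.

\underline{Step 2:} We choose the model and the inputs. The span $\Hs_0$ of all sections $\kappa_x$ is dense in $\Hs$. Since $J$ is bounded and has finite rank, $J\Hs_0=J\Hs$. Let $Q:J\Hs\to\Hs_0$ be a linear right inverse of $J$. For $g_0\in\Hs_0$ close to $f_0$, the function $m=g_0+QJ(f_0-g_0)\in\Hs_0$ satisfies
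\[
Jm=(0,A),\qquad\|m-f_0\|<\varepsilon,\qquad\|m\|<\Gamma.
\]
Along increasing finite sets $\Omega$ with dense union, the orthogonal projections $P$ onto $\Vs_\Omega$ converge strongly to the identity. As $J$ has finite rank, $J(I-P)\to0$ in operator norm. We can therefore fix $\Omega$ such that this norm is at most $\eta/(2\Gamma)$ and $\Vs_\Omega$ contains both $m$ and $\kappa'_{0,u}$. The last inclusion uses the exact formula.

Choose $x_1,\dots,x_N\in\Omega$ whose sections form a basis of $\Vs_\Omega$, and write
\[
m=\sum_i\alpha_i\kappa_{x_i},\qquad\kappa'_{0,u}=\sum_ia_i\kappa_{x_i}.
\]
Richness gives $\kappa'_{0,u}\ne0$, so we may assume $a_1\ne0$. Choose $\sigma\in\{-1,1\}$ with $\sigma\alpha_1\ge0$. After replacing $u$ by $-u$ if necessary, $\sigma a_1>0$. Let $\ell\in\Vs_\Omega$ satisfy $\ell(x_1)=1$ and $\ell(x_i)=0$ for $i\ge2$.

\underline{Step 3:} We choose the cost and the outputs. Put $f=m+t\sigma\ell$, where $t\in(0,2\bar\delta]$ is so small that $\|f-f_0\|<\varepsilon$, $\|f\|<\Gamma$ and $t|J\ell|\le\eta/2$. Let $\Ds_0$ contain, for every $i$, the two pairs
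\[
\big(x_i,\ m(x_i)+\sigma\bar\delta\big),\qquad\big(x_i,\ f(x_i)-\sigma\bar\delta\big).
\]
A number is within $\bar\delta$ of both outputs exactly when it lies between $m(x_i)$ and $f(x_i)$. Hence
\[
\Ts_0=\{g\in\Hs:Pg=m+t'\sigma\ell\text{ for some }t'\in[0,t]\}.
\]
In particular $f,m\in\Ts_0$, and Assumption~\ref{as:valid} holds. For $g\in\Ts_0$,
\[
\langle m,g-m\rangle=t'\sigma\alpha_1\ge0,\qquad u^\tr\nabla g(0)=t'\sigma a_1\ge0.
\]
By \eqref{eq:projection}, the first relation shows that $m$ is the model. For $g\in\Fs_0$ we also have
\[
|Jg-Jm|\le t|J\ell|+|J(I-P)g|\le\eta.
\]
Thus \eqref{eq:trapconditions} holds, and Step~1 gives (ii). Finally, $u^\tr\nabla f(0)=t\sigma a_1>0$, which completes the proof of (i).

\section{Proof of Theorem~\ref{thm:symmetric}}
\label{app:symmetric}

The space $\Hs$ consists of the functions $g=a_gs^2+q_g(w)$ with $q_g$ a polynomial of degree at most two. Its seven monomials are orthogonal. The first update is a standard step with six measurements. We write $o(1)$ for quantities that vanish as $\theta_0\to(2,0,0)$ and $\bar\delta\to0$, uniformly over the errors and over $g\in\Fs_1$.

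\underline{Step 1:} We identify the model. The two measurements in the $s$-direction give $a_g=1/4+o(1)$ for all $g\in\Fs_1$. For $\theta_0=(2,0,0)$, the functions in $\Hs$ that vanish at all six inputs are exactly the multiples of $w_1w_2$. Hence the six sections are linearly independent, and the projection of $f$ onto their span is
\[
m^0=f+\gamma w_1w_2=\tfrac14s^2+\tfrac12|w-(1,1)|^2-1.
\]
The inverse Gram matrix is continuous for nearby $\theta_0$. The model $m=m_1$ lies in the span of the sections and differs from $f$ by at most $2\bar\delta$ at the inputs. Therefore $m=m^0+o(1)$. In particular, $q_m$ has Hessian $I+o(1)$ and minimizer $\bar w=(1,1)+o(1)$. Since $\nabla f(2,0,0)=(1,-1,-1)$, we also have $\theta_1=(1,1,1)+o(1)$.

\underline{Step 2:} We show that all later updates are kernel-based. For $\eta\in(0,1)$, let
\[
W=\{(s,w):0<s\le2,\ |w-\bar w|\le\eta s^2\}.
\]
A gradient step on $m$ with gain one gives $s^+=(\frac12+o(1))s$ and $|w^+-\bar w|\le o(1)|w-\bar w|$. For fixed $\eta$, once the $o(1)$ terms are small, $W$ is invariant and contains $\theta_1$, and its orbits converge to $(0,\bar w)$.

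On $W$, we have $|w^+-w|=|\nabla q_m(w)|\le2\eta s^2$. On the ball $|w-\bar w|\le4$, the gradients $\nabla q_g$ are bounded by a constant that depends only on $\Gamma$. Hence, for all $g\in\Fs_1$ and $\theta\in W$,
\begin{align*}
\nabla g(\theta)^\tr\nabla m(\theta)&=\big(\tfrac14+O(\eta)+o(1)\big)s^2,\\
g(\theta^+)-g(\theta)&=\big(-\tfrac3{16}+O(\eta)+o(1)\big)s^2.
\end{align*}
We have $-\frac3{16}+\frac c4\le-\frac1{16}$. Both tests therefore hold throughout $W$ if we first choose $\eta$ small, and then $U$ and $\bar\delta_0$ small. The run never measures again and converges to $(0,\bar w)$. The distance of this point from $\theta^*$ is $\sqrt2\,\gamma/(1-\gamma)+o(1)$, which proves the theorem.

\section{Proof of Theorem~\ref{thm:polynomial}}
\label{app:polynomial}

Here $\Hs$ is the space of polynomials of degree at most $d$. Note that $\kappa_1(\theta)=(1+\theta)^d$ and $\|\kappa_1\|^2=2^d$. Let $N=\lceil(d+1)/2\rceil$, so that $d+1\le2N\le d+2$. For a set $X$ of at least $d+1$ points, let $E(X)>0$ be the minimum of $\max_X|\pi|$ over monic polynomials $\pi$ of degree $d$. Put
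\[
E_0=E\big(\{j\pm\tfrac14:0\le j<N\}\big),\qquad K=2^{d+2}E_0.
\]
All limits below are for $h\to0$, uniformly in $\bar\delta$ and the errors.

\underline{Step 1:} The first $N$ updates are standard. Suppose that this holds for the first $j$ updates, where $1\le j<N$. Since $\bar\delta=O(h^2)$, we have $\theta_i=-1+ih+O(h^2)$ for $i\le j$. The polynomial $m_j-f$ has bounded norm and is $O(h^2)$ at $-1\pm h/4$. By the mean value theorem, $m_j'(\theta_j)\to-1$.

There are $2j\le d$ inputs. Let $\pi$ be a monic polynomial of degree $d$ whose zeros are exactly these inputs, with repetition if necessary. Then $\pi\to\kappa_1$, so $g=f+\mu_{\min}^{-d}\pi$ belongs to $\Fs_j$ for small $h$. For every trial gain $\mu$, the increment $g(\theta^+)-g(\theta_j)$ tends to
\[
f(-1+\mu)-f(-1)+(\mu/\mu_{\min})^d\ge\tfrac12.
\]
A kernel-based step must lower $g$, so none is accepted. This proves the claim by induction.

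The set $X$ of the first $2N$ inputs thus consists of points $-1+h(j\pm\frac14+O(h))$ with $0\le j<N$. They lie in $[-2,\theta_N)$, and $E(X)=(E_0+o(1))h^d$ by scaling and continuity.

\underline{Step 2:} We describe $\Ts_N$ by the classical alternation argument for Chebyshev polynomials \citep[Chapter~2]{Rivlin1990}. Let $m$ maximize the coefficient of $\theta^d$ over the compact polytope $\Ts_N$. By linear programming duality and Carath\'eodory's theorem, this coefficient functional has the form $g\mapsto\sum_i\omega_ig(x_i)$ with at most $d+1$ distinct inputs $x_i\in X$ and nonzero weights. Moreover, $m$ meets the upper constraint at $x_i$ if $\omega_i>0$, and the lower constraint if $\omega_i<0$. There are exactly $d+1$ such inputs, since otherwise some monic polynomial of degree $d$ would vanish on all of them.

Let $\pi_i(\theta)=\prod_{l\ne i}(\theta-x_l)$. Applying the functional to $\pi_i$ gives $\omega_i=1/\pi_i(x_i)$. By Lagrange interpolation, every $g\in\Ts_N$ satisfies
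\begin{equation}
m-g=\sum_i\gamma_i(g)\,\pi_i,\qquad\gamma_i(g)\ge0,\label{eq:cone}
\end{equation}
where $\gamma_i(g)=\omega_i(m-g)(x_i)$.

Put $\tau=\sum_i\gamma_i(f)$, which is the coefficient of $\theta^d$ in $m-f$. On $X$ we have $|m-f|\le3\bar\delta/2$. Also, $f+\bar\delta\pi^*/(2E(X))\in\Ts_N$ if $\pi^*$ attains $E(X)$. Consequently,
\[
\frac{\bar\delta}{2E(X)}\le\tau\le\frac{3\bar\delta}{2E(X)}.
\]
For small $h$, this gives $0<\tau\le2^{d+3}$, and $\tau\ge2^d$ if $\bar\delta=Kh^d$. Since every $\pi_i$ tends to $\kappa_1$,
\[
\langle m,\pi_i\rangle=m(1)+o(1)=\tfrac12-M+2^d\tau+o(1)<0.
\]
Together with \eqref{eq:cone}, this verifies \eqref{eq:projection}. Hence $m=m_N$.

\underline{Step 3:} All later updates are kernel-based. On $[\theta_N,0]$ we have $\pi_i'>0$ and $0\le\pi_i''\le d^22^{d-2}$, so $1\le m''\le\Lambda$. Moreover, $m'(\theta_N)\to-1$ and $m'(0)>0$. Thus $m'$ has a unique zero $p\in(\theta_N,0)$. For $\theta\in[\theta_N,p)$, the point $\theta^+=\theta-\bar\mu m'(\theta)$ lies in $(\theta,p)$, because $\bar\mu\Lambda<1$.

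Let $g\in\Fs_N$. By \eqref{eq:cone}, $m'-g'$ is nonnegative and nondecreasing on $[\theta_N,0]$. Hence $g'(\theta)m'(\theta)\ge m'(\theta)^2>0$, which proves \eqref{eq:descent}. For $z\in[\theta,\theta^+]$, the same property gives
\begin{align*}
g'(z)-cg'(\theta)&\le m'(z)-cm'(\theta)\\
&\le(1-c-\bar\mu\Lambda)\,m'(\theta)\le0.
\end{align*}
Integration over $[\theta,\theta^+]$ yields \eqref{eq:armijo} with $\mu=\bar\mu$. The run therefore makes no further measurements, and the iterates increase to $p$.

Finally, if $\bar\delta=Kh^d$, then
\[
m'(-\tfrac12)=-\tfrac12+\tau\big(d\,2^{1-d}+o(1)\big)>0,
\]
and so $p<-1/2$.

\end{document}
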